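# Exact Recovery of the Number of Hidden Units by Variational Bayesian Learning in Shallow Sigmoidal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian (VB) training of a neural network switches hidden units off. For linear networks, or equivalently PCA, it is known when the right number survives. We prove such a guarantee for nonlinear networks. We consider one hidden layer without biases, an odd sigmoidal activation such as tanh, and a fully factorized Gaussian posterior. The prior variances of the output weights are learned, and so is the noise variance above a fixed floor. The data come from a teacher with a bounded number of well-conditioned units, Gaussian inputs and Gaussian noise, and the sample size grows in proportion to the input dimension. We show that if the ratio of the two, and the rescaled strength of each teacher unit, exceed a constant, then with probability tending to one the global minimizer of the free energy keeps exactly one unit per teacher unit. All other output weights are exactly zero. The constant does not depend on the width of the student, and no penalty on the width is used. Teacher units weaker than a second constant are discarded, so the strength condition has the right order. Maximizing the exact marginal likelihood, in contrast, fails with positive probability even on pure noise.

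**Keywords:** variational Bayesian learning, neural networks, automatic relevance determination, pruning, model selection

## 1. Introduction

Variational Bayesian (VB) learning has long been applied to neural networks (Hinton and van Camp, 1993; Graves, 2011). Combined with automatic relevance determination (Neal, 1996), it removes hidden units during training. Some authors use this effect to choose an architecture (Louizos et al., 2017). Others regard variational pruning as a defect of the approximation (MacKay, 2001; Trippe and Turner, 2018). Theory gives reasons for doubt in both directions. With a fixed prior and an odd activation, the optimal mean-field posterior of a very wide network ignores the data (Coker et al., 2022), and in high-dimensional topic models it can report structure that the data do not support (Ghorbani et al., 2019).

For linear networks, which reduce to matrix factorization, Nakajima et al. (2015) showed that empirical VB recovers the true rank in the large-scale limit when the weakest component exceeds an explicit threshold. Their analysis starts from an analytic solution in terms of singular values, which has no nonlinear counterpart.

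For nonlinear networks, the available theory of VB mainly gives convergence rates, with a prior over architectures or sparsity patterns (Chérief-Abdellatif, 2020; Bai et al., 2020; Ohn and Lin, 2024). Consistent selection is known in fixed dimension, for regular models by the variational bound (Zhang and Yang, 2024) and for networks by an explicit BIC-type penalty (Rynkiewicz, 2006). These results do not decide whether the pruning performed by VB itself is correct. A learned prior variance can be arbitrarily small, so a surplus unit has no minimum price, and a wide student can combine arbitrarily many such units.

We answer the question for one hidden layer with an odd sigmoidal activation, Gaussian data, and a well-conditioned teacher of bounded width. Let $n$ be the sample size and $M$ the input dimension, with $n/M$ bounded but larger than a constant. After fixing the setting in Section 2, we proceed in three steps.

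1. In Section 3 we show that the minimum free energy exceeds the ideal code length of the data by only $O(M)$.

2. In Section 4 we deduce that the effective width of the solution is bounded, however wide the student is. The reason is that a nearly ideal code must produce weights that look like draws from its own model.

3. In Section 5 we prove that exactly the true number of units survives, provided that each teacher weight satisfies $nb_h^{*2}/(M\sigma^{*2})\ge\overline\tau$ for a constant $\overline\tau$.

To our knowledge, this is the first guarantee that VB with automatic relevance determination finds the exact width of a nonlinear network. Unlike the threshold for PCA, our constant is not explicit.

The second step builds on two known ideas. One is that no code can be much shorter than the ideal one (Barron and Cover, 1991). The other is the transfer of exponentially likely properties from a planted model (Achlioptas and Coja-Oghlan, 2008). Section 6 compares VB with exact empirical Bayes, and the appendices contain the proofs.

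## 2. Formulation

### 2.1 Bayesian Neural Network

Let $X\in\mathbb R^{n\times M}$ have rows $x_i$, and let $y\in\mathbb R^n$ be the outputs. The model is

$$y\sim\mathcal N(f,\sigma^2I),\qquad f=\sum_{h=1}^H b_h\,\phi(Xa_h),\qquad a_h\sim\mathcal N(0,I/M),\quad b_h\sim\mathcal N(0,c_h^2).$$

The activation $\phi$ acts entrywise. We assume that it is odd, bounded and $C^2$, with $\phi'>0$ and with $\phi',\phi''$ bounded. Examples are tanh, erf and arctan. For a standard Gaussian $\xi$, put

$$\phi_1=\mathbb E\phi'(\xi)=\mathbb E\,\xi\phi(\xi),\qquad \bar\phi^2=\mathbb E\phi(\xi)^2 .$$

Since $\phi$ is not linear, the Cauchy–Schwarz inequality gives

$$\phi_1^2<\bar\phi^2. \tag{1}$$

### 2.2 Variational Bayesian Approximation

The trial distribution is $r=\prod_h\mathcal N(a_h;m_h,S_h)\,\mathcal N(b_h;\beta_h,v_h)$ with diagonal $S_h$. Its free energy is

$$F=\frac n2\log(2\pi\sigma^2)+\frac{\mathbb E_r\|y-f\|^2}{2\sigma^2}+\sum_h(\mathrm{KL}_h+\mathrm{KL}^b_h), \tag{2}$$

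where $\mathrm{KL}_h$ and $\mathrm{KL}_h^b$ are the Kullback–Leibler divergences of $r(a_h)$ and $r(b_h)$ from their priors. Empirical VB minimizes $F$ over $r$, $c_h\ge0$ and $\sigma\ge\sigma_0$, where $\sigma_0>0$ is fixed.

A unit is *active* if $c_h>0$. Otherwise $b_h=0$ and $\mathrm{KL}_h^b=0$. The estimated width $\widehat H$ is the number of active units. *Deleting* a unit means setting $c_h=0$ and returning $r(a_h)$ to the prior.

A *solution with tolerance* $\kappa$ is a point such that

- $F$ is stationary in the parameters of each active unit;
- deleting any one unit does not decrease $F$;
- $F\le\min F+\kappa M$.

After substituting the optimal $c_h^2=\beta_h^2+v_h$, the function $F$ is lower semicontinuous with compact sublevel sets. Global minimizers therefore exist, and they are solutions with tolerance zero.

### 2.3 Teacher Model and Large-scale Limit

The entries of $X$ are independent standard Gaussians, and

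$$y=f^*+\varepsilon,\qquad f^*=\sum_{h=1}^{H^*}b_h^*\,\phi(Xa_h^*),\qquad \varepsilon\sim\mathcal N(0,\sigma^{*2}I),$$

with $\varepsilon$ independent of $X$. The case $H^*=0$ is allowed. For a fixed $K\ge1$ we assume that

$$H^*\le K,\qquad |b_h^*|\le K\sigma^*,\qquad \sigma^*/K\le\sigma_0\le\sigma^*,$$

and that the Gram matrix of the $a_h^*$ has eigenvalues in $[1/K,K]$.

In the *large-scale limit*, $M\to\infty$ while $\delta=n/M$ stays bounded. The student width $H\ge H^*$ may depend on $M$ in any way. Our recovery condition is

$$\delta\ge\overline\tau\qquad\text{and}\qquad \nu_h^*\equiv\frac{nb_h^{*2}}{M\sigma^{*2}}\ge\overline\tau\quad(h=1,\dots,H^*). \tag{3}$$

Constants $c,C>0$ depend only on $\phi$ and $K$, and may change from line to line. They do not depend on $H$, $\delta$ or $\overline\tau$. We always take $M$ large, and $\overline\tau$ larger than such a constant.

Let $\mathcal X$ be the event that the singular values of $X$ lie in $[\sqrt n-2\sqrt M,\sqrt n+2\sqrt M]$ and

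$$\max_i\big|\|x_i\|^2/M-1\big|\le M^{-1/4},\qquad \max_j\textstyle\sum_ix_{ij}^4\le4n .$$

Its probability tends to one. A statement holds *with overwhelming probability* (w.o.p.) if the probability that $\mathcal X$ occurs and the statement fails is at most $Ce^{-M}$.

We write $\operatorname{Var}(z)=\mathbb E_r\|z-\mathbb E_rz\|^2$ for a vector $z$, and

$$\psi_h=\mathbb E_r\phi(Xa_h),\qquad \widehat f=\sum_h\beta_h\psi_h,\qquad s_h=\operatorname{tr}S_h,\qquad t_h=\frac{n\beta_h^2}{M\sigma^{*2}} .$$

## 3. Free Energy Bounds

Let $Z^*$ be the likelihood of $y$ under the teacher, averaged over a uniformly random common rotation of its input weights. Thus $-\log Z^*$ is the code length for someone who knows everything about the teacher except its orientation. Put

$$F^*=\frac n2\log(2\pi\sigma^{*2})+\frac{\|\varepsilon\|^2}{2\sigma^{*2}}+\Lambda,\qquad \Lambda=\frac M2\sum_{h=1}^{H^*}\log\nu_h^* .$$

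The following theorem is proved in Appendix B.

**Theorem 1** *Under (3), w.o.p., $\min F\le F^*+CM$ and $-\log Z^*\ge F^*-CM$.*

## 4. Effective Width

Theorem 1 leaves VB at most $CM$ nats to waste. Long weight vectors, nearly cancelling units and a large number of independently fluctuating units would each waste more. This gives the next theorem, proved in Appendix C.

**Theorem 2** *Under (3), w.o.p., the active units of every solution with tolerance $1$ satisfy*

$$\|m_h\|^2+s_h\le C,\qquad \sum_ht_hs_h\le C,\qquad s_h\ge\frac c{1+t_h}. \tag{4}$$

*In particular, $\sum_h\min(t_h,1)\le C$. Moreover, there is a constant $t_0\ge1$ such that the Gram matrix of $\{m_h:t_h\ge t_0\}$ has eigenvalues in $[c,C]$.*

## 5. Performance Analysis

### 5.1 Localization

Since $\phi$ is odd, we may replace $(m_h,\beta_h)$ by $(-m_h,-\beta_h)$. The following theorem is proved in Appendix D.

**Theorem 3** *Under (3), w.o.p., every solution with tolerance $1$ satisfies, after relabeling and sign changes,*

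$$\|m_h-a_h^*\|^2+s_h+\Big(\frac{\beta_h}{b_h^*}-1\Big)^2\le\frac C{\nu_h^*}\quad(h\le H^*),\qquad \Big(\frac{\sigma^2}{\sigma^{*2}}-1\Big)^2\le\frac C\delta, \tag{5}$$

$$\sum_{h>H^*}\Big(t_h+\frac{\mathrm{KL}_h}M\Big)\le C. \tag{6}$$

### 5.2 Exact Width Recovery

Theorem 3 still allows any number of weak surplus units. Our main result excludes all of them. It is proved, with its corollary, in Appendix E.

**Theorem 4** *For every $\phi$, $K$ and $\eta>0$ there are $\overline\tau,\kappa>0$ with the following property. In the setting of Section 2, assume (3). Then, with probability tending to one in the large-scale limit, every solution with tolerance $\kappa$, and in particular every global minimizer, satisfies*

$$\widehat H=H^*\qquad\text{and}\qquad \left|\frac{\|\widehat f-f^*\|^2}{M\sigma^{*2}}-H^*\right|\le\eta .$$

The second statement says that the error on the training inputs is that of a linear least-squares fit with $H^*M$ parameters, up to $\eta M\sigma^{*2}$.

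**Corollary 5** *There is $\underline\tau>0$ such that $\widehat H=H^*$ remains true if the teacher in Theorem 4 has up to $K$ further units with $\nu^*_h\le\underline\tau$.*

So VB keeps the strong units and discards the weak ones. The strength condition in (3) can be improved by at most a constant factor.

## 6. Discussion

### 6.1 Comparison with Exact Empirical Bayes

A surplus unit whose posterior is close to the prior has mean output about $\phi_1\beta Xm$. It can therefore fit the residual only through the linear part of the activation. The free energy nevertheless charges it for its full second moment, which is about $n\bar\phi^2\,\mathbb E_rb^2$. By (1), the charge exceeds the gain however small the unit is.

The exact marginal likelihood has no such margin. The following is proved in Appendix F.

**Proposition 6** *Let $H^*=0$, $H\ge1$ and $\sigma_0<\sigma^*$. With probability at least $1/60-o(1)$ as $n\to\infty$, the empty network does not maximize the exact marginal likelihood over $(c_1,\dots,c_H,\sigma)$.*

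Exact recovery is thus a benefit of the approximation. Wang and Stephens (2021) noted the related fact that, in matrix factorization, the variational bound is more conservative than the likelihood about adding a first factor.

### 6.2 Limitations

We do not describe the behavior between $\underline\tau$ and $\overline\tau$. Theorem 4 concerns nearly global minimizers and does not show that a given algorithm reaches one. The proof uses the oddness and smoothness of $\phi$ and the rotation invariance of the inputs. It does not cover ReLU units, biases or deeper networks.

## 7. Conclusion

For shallow networks with odd sigmoidal activations and Gaussian data, empirical VB recovers the exact width of a well-conditioned teacher from a number of samples proportional to the input dimension. The required signal strength does not depend on how far the student is overparameterized. The guarantee of Nakajima et al. (2015) therefore has a counterpart in a nonlinear model with no analytic solution.

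## Appendix A. Preliminary Lemmas

In all appendices we rescale so that $\sigma^*=1$. We use standard Gaussian comparison, concentration and covering bounds (Vershynin, 2018).

Let $\Phi(z,u)=\mathbb E\phi(z+\sqrt u\,\xi)$. For $a\sim\mathcal N(m,S)$, the vector $\psi=\mathbb E\phi(Xa)$ has entries $\Phi(x_i^\top m,u_i)$, where $u_i=x_i^\top Sx_i$. Oddness gives $\Phi(0,u)=0$. Hence, on $\mathcal X$,

$$\|\psi\|\le C\sqrt n\,\|m\|,\qquad \mathrm{KL}\ge\frac M2\big(\|m\|^2+s-1-\log s\big), \tag{7}$$

where $s=\operatorname{tr}S$ and the second bound follows from Jensen's inequality.

W.o.p. we have $|\|\varepsilon\|^2-n|\le C\sqrt{nM}$ and, for all $w\in[0,1]^n$ with mean at most $\bar w\le1$,

$$\|\operatorname{diag}(w)^{1/2}(X,\varepsilon)\|^2\le C\big(M+n\bar w\log(e/\bar w)\big). \tag{8}$$

For indicator vectors this is the Gaussian norm bound with a union bound over sets of rows. The general case follows by convexity in $w$. Write

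$$\omega(\varrho)=C\min\{1,\ \delta^{-1/2}+\varrho^{1/4}\}.$$

By (8), if $|w_i|\le C$ and the mean of $|w_i|$ is at most $C\varrho$, then

$$\|\operatorname{diag}(w)X\|\le\omega(\varrho)\sqrt n. \tag{9}$$

Put $D_h=\operatorname{diag}\phi'(Xa_h^*)$ and $\rho_h(z)=\phi(X(a_h^*+z))-\phi(Xa_h^*)-D_hXz$.

**Lemma 7** *Fix $T$. The following hold w.o.p.*

*(a) For $a\in\{0,a_1^*,\dots,a^*_{H^*}\}$ and all $z$,*
$$|\langle\varepsilon,\phi(X(a+z))-\phi(Xa)\rangle|\le C\|z\|\sqrt{nM}.$$

*(b) For all $z$, both $\sqrt M\|\rho_h(z)\|$ and $|\langle\varepsilon,\rho_h(z)\rangle|$ are at most $\omega(\|z\|)\|z\|\sqrt{nM}$.*

*(c) For all $m$ and diagonal $S$ with $\|m\|^2+s\le T$, put $\varrho=\sqrt{\mathrm{KL}/M}$ and $e=\psi-\phi_1Xm$. Then both $\sqrt M\|e\|$ and $|\langle\varepsilon,e\rangle|$ are at most $\omega(\varrho)\|m\|\sqrt{nM}$. Moreover,*
$$|\langle\varepsilon,\psi\rangle|\le C\|m\|\sqrt{nM},\qquad \mathbb E\|\phi(Xa)\|^2\ge n(\bar\phi^2-\omega(\varrho)).$$

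**Proof** Let $G(z)=(G_i(x_i^\top z))_i$ be independent of $\varepsilon$, with $G_i(0)=0$ and $|G_i'|,|G_i''|\le C$. Let $\sqrt n\lambda(R)$ be its Lipschitz constant on the ball of radius $R$. The Sudakov–Fernique inequality and concentration bound $|\langle\varepsilon,G(z)\rangle|$ on that ball by $C\lambda(R)R\sqrt{nM}$, except with probability $e^{-2M}$.

Apply this to dyadic radii between $n^{-3}$ and $2n$. For smaller radii, apply it to the linear map $G'(0)$, which approximates $G(z)$ within $Cn\|z\|^2$. We obtain, w.o.p. and simultaneously for polynomially many maps $G$,

$$|\langle\varepsilon,G(z)\rangle|\le C\big(\lambda(2\|z\|)+1/n\big)\|z\|\sqrt{nM}\qquad(\|z\|\le n). \tag{10}$$

This gives (a), since the case $\|z\|>n$ follows from the boundedness of $\phi$. Letting $z\to0$ in (a) also bounds $\|X^\top\varepsilon\|$ and $\|X^\top D_h\varepsilon\|$ by $C\sqrt{nM}$.

The Jacobian of $\rho_h$ is $\operatorname{diag}(w)X$ with $|w_i|\le C\min(1,|x_i^\top z|)$. So (b) follows from (9) and (10), and from (a) when $\|z\|\ge1$.

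For (c), suppose first that $\varrho\le1$. Then $\|m\|\le2\varrho$. The inequality $x-1-\log x\ge(x-1)^2/(2\max(x,1))$ gives $\sum_j|S_{jj}-1/M|\le C\varrho$. On $\mathcal X$, the mean of $|u_i-1|$ is therefore at most $C\varrho+M^{-1/4}$. We also have

$$|\partial_z\Phi(z,u)-\phi_1|+|\mathbb E\phi(z+\sqrt u\xi)^2-\bar\phi^2|\le C\min(1,|z|+|u-1|).$$

With (9), this proves the bounds on $\|e\|$ and $\mathbb E\|\phi(Xa)\|^2$. For $\varrho>1$ they are immediate.

To bound $\langle\varepsilon,e\rangle$ uniformly in $S$, we use Maurey's sampling argument. The vector $u/s$ is a convex combination of the $M$ vectors $(x_{ij}^2)_i$, each of norm at most $2\sqrt n$. Some average of $k$ of them is within $2\sqrt{n/k}$ of it. Choose $k$ depending on $\delta$ and $T$, and round $s$ to a multiple of $1/n$. This yields a polynomially large set of vectors $u'$, independent of $\varepsilon$, one of which satisfies $n^{-1}\sum_i|u_i-u_i'|\le\delta^{-4}$.

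For each $u'$, apply (9) and (10) to $G(m)=\Phi(Xm,u')-\phi_1Xm$. Replacing $u'$ by $u$ changes the inner product by at most

$$C\sum_iw_i|\varepsilon_i||x_i^\top m|,\qquad w_i=\min(1,|u_i-u_i'|^{1/2}).$$

By (8) this is at most $CM\|m\|=C\delta^{-1/2}\|m\|\sqrt{nM}$. The bound on $\langle\varepsilon,\psi\rangle$ then follows from the bound on $X^\top\varepsilon$. ∎

Let $P_X$ be the orthogonal projection onto the range of $X$.

**Lemma 8** *Assume $\mathcal X$ and (8). For every $T$ there is $c_T>0$ such that $\|m\|^2+s\le T$ implies*
$$c_T\,ns\le\operatorname{Var}(P_X\phi(Xa))\le\operatorname{Var}(\phi(Xa))\le Cns .$$

**Proof** The upper bound holds because $\phi$ is Lipschitz. Let $D=\operatorname{diag}\mathbb E\phi'(Xa)$. Projecting onto linear functions of $a$ gives
$$\operatorname{Var}(X^\top\phi(Xa))\ge\|X^\top DXS^{1/2}\|_{\rm Fro}^2 .$$
We have $\sum_i\mathbb E(x_i^\top a)^2\le4nT$ and $\phi'>0$. So $D_{ii}\ge c_T$ outside a small fixed fraction of the rows. By (8), the remaining rows have smallest singular value at least $\sqrt n/2$. Hence $X^\top DX\succeq c_TnI/4$. Dividing by $\|X\|^2$ proves the lower bound. ∎

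Call a network *$K'$-regular* if it has at most $K'$ units and the Gram matrix of its input weights has eigenvalues in $[1/K',K']$. Its output weights are arbitrary. A *matching* pairs some of its units $(a,b)$, after sign changes, with distinct teacher units. A pair costs $|b_h^*|\|a-a_h^*\|+|b-b_h^*|$. An unmatched unit of either network costs the absolute value of its output weight. Let $d(f)$ be the least total cost.

The next lemma is a quantitative form of the identifiability of sigmoidal networks (Sussmann, 1992).

**Lemma 9** *Fix $K'\ge K$, and let constants depend also on $K'$. W.o.p., every $K'$-regular network satisfies*
$$\|f-f^*\|\ge c\sqrt n\,d(f),\qquad |\langle\varepsilon,f-f^*\rangle|\le C\sqrt{nM}\,d(f).$$

**Proof** The second bound follows from Lemma 7(a). For the first, view $g=(f-f^*)/d(f)$ as a function of a Gaussian input $x$. We claim that $\mathbb E\min(1,|g(x)|)\ge c$.

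Suppose that this fails along a sequence of students and teachers. Rotate all input weights into $\mathbb R^{\lceil2K'\rceil}$ and pass to a subsequence on which they converge. Match the units whose limits agree up to sign, and divide $f-f^*$ by the cost of this matching, which is at least $d(f)$. Along a further subsequence the quotient converges pointwise to a linear combination that vanishes identically, although not all its coefficients are zero.

Group the terms by the line spanned by their input weight. By regularity, each line carries at most one unit of each network. With $z=a^\top x$, each group therefore has one of the forms

$$\gamma\phi(z)+\gamma'\phi(\lambda z)\quad(0<\lambda\ne1),\qquad\qquad \gamma\phi(z)+(w^\top x)\phi'(z).$$

The Fourier transform of a group is supported on its line, and distinct lines meet only at the origin. So each group is a polynomial, and it is odd.

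A group of the first form is bounded, hence zero. Letting $z\to\infty$ gives $\gamma'=-\gamma$, and strict monotonicity gives $\gamma=0$.

In the second form, $w$ must be parallel to $a$, since otherwise $\phi'$ would be a polynomial. Since $\phi'$ is integrable, $z\phi'(z)\to0$ along some sequence $z\to\infty$. The polynomial is bounded along this sequence and is therefore zero. It follows that $\gamma=0$ and then $w=0$. This contradiction proves the claim.

Finally, $g$ is a combination of boundedly many functions

$$\phi(a^\top x),\qquad \frac{\phi(a_h^{*\top}x+\lambda w^\top x)-\phi(a_h^{*\top}x)}{\lambda}\quad(\|w\|=1,\ 0<\lambda\le C),$$

with absolute coefficients summing to one. These functions are $C$-Lipschitz in their parameters, both in the Gaussian $L^1$ norm and, on $\mathcal X$, in the empirical $L^1$ norm. A net of small constant mesh has $e^{CM}$ points. Hoeffding's inequality has failure probability $e^{-cn}$ at each point. For large $\delta$ we obtain $n^{-1}\sum_i\min(1,|g(x_i)|)\ge c$ uniformly, which proves the first bound. ∎

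## Appendix B. Proof of Theorem 1

For the upper bound, use $H^*$ units with $m_h=a_h^*$, $S_h=I/(M\nu_h^*)$, $\beta_h=b_h^*$ and $v_h=1/n$, and take $\sigma=1$. The divergences sum to at most $\Lambda+CM$, and $\mathbb E_r\|f-f^*\|^2\le CM$. Given $X$, the cross term $\langle\varepsilon,\widehat f-f^*\rangle$ is Gaussian with variance at most $CM$, so it is $O(M)$ w.o.p.

For the lower bound, let $f_O$ be the teacher rotated by $O$. By Lemma 9, its log-likelihood ratio against the teacher is at most $CM-cn\,d(f_O)^2$. Extend an optimal matching to a signed permutation $\pi$. Since all input weights are bounded,

$$n\,d(f_O)^2\ge cM\sum_h\nu_h^*\,\|\pm Oa^*_{\pi(h)}-a_h^*\|^2 .$$

Given the previously rotated vectors, the next one, $z$, is uniform on a sphere of radius at least $K^{-1/2}$ and dimension $k\in[M-K,M]$. Such a sphere gives mass at most $(CR)^k$ to any ball of radius $R$. Hence, for any point $w$,

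$$\mathbb E\,e^{-cM\nu\|z-w\|^2}\le\Big(\frac C{M\nu}\Big)^{k/2}\Gamma(k/2+1)\le(C/\nu)^{k/2}.$$

Multiply these bounds and sum over the signed permutations. The averaged likelihood ratio is at most $e^{CM-\Lambda}$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Crude Bounds

Constants with a subscript $\delta$ may also depend on $\delta$. Theorem 1 gives $F\le Cn$. Since $\sigma\ge1/K$, it follows that

$$\sigma\le C,\qquad \mathbb E_r\|y-f\|^2\le Cn,\qquad \sum_h\mathrm{KL}_h\le Cn .$$

By (7), $\sum_h\|m_h\|^2\le C_\delta$ and $c_\delta\le s_h\le C_\delta$. Lemma 8 then gives $\sum_h(\beta_h^2+v_h)\le C_\delta$.

Let $R_h=y-\widehat f+\beta_h\psi_h$. Since deleting an active unit does not decrease $F$,

$$2\beta_h\langle R_h,\psi_h\rangle\ge(\beta_h^2+v_h)\,\mathbb E_r\|\phi(Xa_h)\|^2+2\sigma^2(\mathrm{KL}_h+\mathrm{KL}_h^b). \tag{11}$$

In particular $\beta_h\ne0$. We have $2\mathrm{KL}_h^b\ge\log(1+\beta_h^2/v_h)\ge\beta_h^2/(\beta_h^2+v_h)$. By the arithmetic–geometric mean inequality, the right side of (11) is at least $c_\delta|\beta_h|\sqrt n$. By (7), the left side is at most $C_\delta|\beta_h|n\|m_h\|$. Thus $\|m_h\|^2\ge c_\delta/n$, and there are at most $C_\delta n\le n^2$ active units.

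### C.2 Comparison Models

Let $\mathbb B$ consist of zero and the numbers $\pm(1+M^{-1/4})^j$, $j\in\mathbb Z$, with modulus in $[n^{-3},n]$. A *comparison model* is specified by

- a multiset of at most $n^2$ output weights from $\mathbb B$;
- a value $\sigma\in[\sigma_0,C]$ from a grid of mesh $1/n$;
- an integer $0\le\lambda\le n^2$.

It draws the $a_h$ from the prior, $e\sim\mathcal N(0,\lambda P_X)$, and $y\sim\mathcal N(f+e,\sigma^2I)$. Since $|\mathbb B|=O(M^{1/4}\log n)$, there are $e^{o(M)}$ comparison models. For a distribution $q$ of $(a,e)$, let

$$F(q)=-\mathbb E_q\log p(y|a,e)+\mathrm{KL}(q\,\|\,\text{prior}).$$

**Lemma 10** *Attach to each comparison model a statistic $W(X,y,a)$ that is invariant under a common rotation of the $x_i$ and $a_h$. Suppose that $\mathbb Ee^W\le e^{CM}$ under that model, for every $X$. Then, w.o.p., for all comparison models and all $q$,*
$$\mathbb E_qW\le F(q)-F^*+CM .$$

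**Proof** Let $Z$ be the prior expectation of $p(y|a,e)e^W$. The ratio $Z/Z^*$ is invariant under rotation of the inputs. Its distribution is therefore unchanged if the teacher is randomly rotated. In that case $y$ has density $Z^*$ given $X$, so $\mathbb E(Z/Z^*)\le e^{CM}$.

Markov's inequality and a union bound give $\log Z\le\log Z^*+CM$ for all models. The Gibbs variational inequality gives $\mathbb E_qW-F(q)\le\log Z$. Now apply Theorem 1. ∎

Given a solution, keep its active units and replace $b_h$ by $\beta_h$. This gives $f^\circ=\sum_h\beta_h\phi(Xa_h)$ and does not increase the squared error. Next round the $\beta_h$ to $\mathbb B$ and $\sigma$ to its grid. By independence of the units and (7), the change in $f^\circ$ has mean squared norm at most

$$CM^{-1/2}n\sum_h\beta_h^2\,\Big(1+\sum_h\|m_h\|^2\Big)+C/n\le C_\delta\sqrt M. \tag{12}$$

Its inner product with any vector of root mean squared norm $O(\sqrt n)$ is therefore $o(M)$ in expectation. With $\lambda=0$ and $q=\prod_hr(a_h)$ we obtain $F(q)\le F+o(M)\le F^*+CM$. Hence

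$$\mathbb E_qW\le CM \tag{13}$$

for each statistic allowed in Lemma 10. We apply the lemma four times.

### C.3 Proof of the Bounds

*Norms.* Take $W=\frac M4\max_h\|a_h\|^2$. Then $\mathbb Ee^W\le n^22^{M/2}$, and (13) gives $\|m_h\|^2+s_h\le C$.

*Total variance.* Let $V=\operatorname{Var}(P_Xf^\circ)$. Take $W=0$ and $\lambda=\lceil1+V/M\rceil$. Extend $q$ by letting $e$, given $a$, have law $\mathcal N(-P_X(f^\circ-\widehat f),P_X)$. In this way a single linear term cancels the linear fluctuations of all the units.

The expected squared error decreases by $V-M$. The divergence increases by

$$\frac12\Big(\frac{V+M}\lambda-M+M\log\lambda\Big)\le\frac M2\log\Big(2+\frac VM\Big).$$

Lemma 10 gives $(V-M)/\sigma^2-M\log(2+V/M)\le CM$, so $V\le CM$. By Lemma 8 and the norm bound, $V\ge cM\sum_ht_hs_h$. This proves the second bound in (4).

*Posterior spread.* Let

$$Q_h=\sum_i\min(2,\|x_i\|^2/M)\,(y_i-f_i)\,\phi''(x_i^\top a_h).$$

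Under a comparison model with $\lambda=0$, given $a$, this is a centered Gaussian with variance at most $Cn$. So $W=\sqrt{M/n}\,\max_h|Q_h|$ is allowed. By (12) and (13), $\mathbb E_r|Q_h|\le C\sqrt{nM}$ when $Q_h$ is evaluated at $f=f^\circ$.

Stationarity of $F$ in the direction $S_h+\epsilon I$ gives

$$\operatorname{tr}S_h^{-1}=M^2+\sigma^{-2}\sum_i\|x_i\|^2\,\mathbb E_r\big[b_h^2\phi'(x_i^\top a_h)^2-b_h(y_i-f_i)\phi''(x_i^\top a_h)\big].$$

Averaging over the output weights turns $b_h(y_i-f_i)$ into $\beta_h(y_i-f_i^\circ)-v_h\phi(x_i^\top a_h)$. Therefore

$$\frac{M^2}{s_h}\le\operatorname{tr}S_h^{-1}\le CM^2(1+t_h)+CMnv_h .$$

Stationarity in $v_h$ gives $v_h\mathbb E_r\|\phi(Xa_h)\|^2\le\sigma^2$, so $nv_h\le C/s_h$ by Lemma 8. The last term can be absorbed on the left, and $s_h\ge c/(1+t_h)$.

*Conditioning.* By (4), at most a constant number $k_0$ of units have $t_h\ge1$. Let $G_J$ be the Gram matrix of $(a_h)_{h\in J}$, and take

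$$W=\frac M4\max_{|J|\le k_0}(-\log\det G_J).$$

The empty set is included, so $W\ge0$. Under the prior, $\det G_J$ is a product of independent variables $\chi^2_{M-j}/M$, $0\le j<|J|$. Each has moment of order $-M/4$ at most $e^{CM}$, and there are polynomially many sets $J$. So $W$ is allowed.

Let $J=\{h:t_h\ge t_0\}$. By (4), (13) and Markov's inequality, some sample satisfies both $\det G_J\ge c$ and $\sum_{h\in J}\|a_h-m_h\|^2\le C/t_0$, with constants independent of $t_0$. Its vectors have bounded norms, so $G_J\succeq cI$. For a large enough constant $t_0$, the same holds for the means. ∎

## Appendix D. Proof of Theorem 3

Let $J=\{h:t_h\ge t_0\}$, $f_J=\sum_{h\in J}\beta_h\phi(Xm_h)$ and $\Delta=\widehat f-f^*$. Define $N\ge1$ by

$$MN^2=M+n(\sigma^2-1)^2+\|\Delta\|^2+\sum_{h\notin J}\mathrm{KL}_h .$$

By (4), $\sum_{h\notin J}t_h\le C$, and hence $\sum_{h\notin J}\sqrt{t_h}\|m_h\|\le CN$. By (7) and Lemma 7(c), the units outside $J$ contribute to $\widehat f$ a vector of norm at most $CN\sqrt M$, whose inner product with $\varepsilon$ is at most $CNM$ in modulus. For $h\in J$,

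$$|\beta_h|\,\mathbb E_r\|\phi(Xa_h)-\phi(Xm_h)\|\le C\sqrt{Mt_hs_h}\le C\sqrt M .$$

Thus $\|f_J-f^*\|\le CN\sqrt M$. The network $f_J$ is regular by Theorem 2, so Lemma 9 gives

$$d(f_J)\le CN\sqrt{M/n}. \tag{14}$$

Next we bound $\langle\varepsilon,\Delta\rangle$. Let $\tilde a_h=a_h$ if $\|a_h-m_h\|\le\zeta$, and $\tilde a_h=m_h$ otherwise. For a small constant $\zeta$, every realization of $\tilde f=\sum_{h\in J}\beta_h\phi(X\tilde a_h)$ is $K'$-regular for a constant $K'$. Lemma 9 gives

$$\mathbb E_r|\langle\varepsilon,\tilde f-f^*\rangle|\le C\sqrt M\,\mathbb E_r\|\tilde f-f^*\|\le CNM .$$

When $\tilde a_h\ne a_h$ we have $\|a_h\|+\|m_h\|\le C\|a_h-m_h\|$. By Lemma 7(a) with $a=0$, undoing the truncation changes the expected inner product by at most $C|\beta_h|\sqrt{s_hnM}\le CM$ per unit. Hence $|\langle\varepsilon,\Delta\rangle|\le CNM$.

Since $\sigma\in[c,C]$ and $|\|\varepsilon\|^2-n|\le C\sqrt{nM}$,

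$$\frac n2\log\sigma^2+\frac{\|\varepsilon\|^2}{2\sigma^2}\ge\frac{\|\varepsilon\|^2}2+cn(\sigma^2-1)^2-CM .$$

Insert these bounds into (2), and use $F\le F^*+CM$. We obtain

$$cMN^2\le\Lambda-\sum_{h\in J}\mathrm{KL}_h+CM. \tag{15}$$

Take an optimal matching in (14). An unmatched teacher unit has $\nu_h^*\le CN^2$. If teacher unit $h$ is matched to $j\in J$, then $\sqrt{\nu_h^*}\le\sqrt{t_j}+CN\le CN\sqrt{t_j}$. By (4) and (7), $\mathrm{KL}_j\ge\frac M2\log t_j-CM$. So (15) implies

$$cMN^2+\sum_{j\in J\text{ unmatched}}\mathrm{KL}_j\le CM(1+\log N).$$

Hence $N\le C$. For large $\overline\tau$ every teacher unit is matched. The bounds (5) and (6) follow from this inequality, (14) and (4). ∎

## Appendix E. Proof of Theorem 4 and Corollary 5

Fix a small $\kappa\le1$ and take $\overline\tau\ge\kappa^{-8}$. For the surplus units, write

$$g=\sum_{h>H^*}\beta_h\phi(Xa_h),\qquad \bar g=\mathbb E_rg,\qquad \mathrm{KL}_+=\sum_{h>H^*}\mathrm{KL}_h,\qquad t_+=\sum_{h>H^*}t_h .$$

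By (6), (7) and Lemma 7(c),

$$\sqrt M\,\|\bar g\|+|\langle\varepsilon,\bar g\rangle|\le CM\sqrt{t_+}\le CM. \tag{16}$$

Let $P$ be the projection onto the tangent space of the teacher, which is the range of

$$\mathcal J(w,\gamma)=\sum_{h\le H^*}\big(D_hXw_h+\gamma_h\phi(Xa_h^*)\big).$$

Lemma 9, applied to infinitesimal perturbations of the teacher, shows that $\|\mathcal J(w,\gamma)\|\ge c\sqrt n\|(w,\gamma)\|$. So $P$ has rank $H^*(M+1)$.

Let $P^\perp=I-P$, and let $\Pi$ be the projection onto the range of $P^\perp X$, of rank $k\le M$. Both projections are independent of $\varepsilon$. Except with probability $Ce^{-\kappa M}$, the quantities $\|P\varepsilon\|^2$ and $\|\Pi\varepsilon\|^2$ are within $C\sqrt\kappa M$ of the corresponding ranks.

### E.1 Deleting All Surplus Units

We have

$$\widehat f-f^*=p+\rho+\bar g,\qquad \rho=\sum_{h\le H^*}\beta_h\mathbb E_r\rho_h(a_h-a_h^*),$$

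where $p=\mathcal J(w,\gamma)$ with $w_h=\beta_h(m_h-a_h^*)$ and $\gamma_h=\beta_h-b_h^*$. By (5), $\|p\|\le C\sqrt M$ and $\mathbb E_r\|a_h-a_h^*\|^2\le C/\nu_h^*$. In particular $\mathbb E_r\,\omega(\|a_h-a_h^*\|)^2\le C\kappa^2$. Lemma 7(b) gives

$$\sqrt M\|\rho\|+|\langle\varepsilon,\rho\rangle|\le C\kappa M .$$

The same lemma and the equivalence of Gaussian moments give, for $h\le H^*$,

$$\beta_h^2\operatorname{Var}(\phi(Xa_h))=b_h^{*2}\|D_hXS_h^{1/2}\|_{\rm Fro}^2+O(\kappa M).$$

Construct a competitor by deleting all surplus units and moving $(m_h,\beta_h)_{h\le H^*}$ so that $p=P\varepsilon$. Keep $S_h$ and $\sigma$, and set $v_h=1/n$ and $c_h^2=\beta_h^2+v_h$.

The lower bound on $\mathcal J$ shows that the competitor also satisfies (5), so the last two displays apply to it. For $h\le H^*$, its divergence $\mathrm{KL}_h$ differs from the old one by $O(\kappa M)$, and its $\mathrm{KL}_h^b$ is $O(\log n)$.

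The solution has tolerance $\kappa$. Subtracting the two free energies therefore gives

$$\tfrac12\|P\varepsilon-p-P\bar g\|^2+\tfrac12\operatorname{Var}(Pg)+B\le C\kappa M, \tag{17}$$

$$B=\tfrac12\mathbb E_r\|P^\perp g\|^2-\langle\varepsilon,P^\perp\bar g\rangle+\mathrm{KL}_+ .$$

Here the common term $\|P^\perp\varepsilon\|^2$ has cancelled. The remaining terms are $O(M)$ by (16), (4) and Lemma 8. This allowed us to replace $\sigma^2$ by $1$, using (5).

### E.2 The Surplus Is Small

Put $\theta=\sqrt\kappa$ and

$$W=\frac k2\log(1+\theta)-\frac\theta2\|\Pi\varepsilon\|^2+\frac{\theta}{2(1+\theta)}\|\Pi g\|^2 .$$

For each fixed $g$, a Gaussian integral gives

$$\mathbb E_\varepsilon\exp\big(\langle\varepsilon,P^\perp g\rangle-\tfrac12\|P^\perp g\|^2+W\big)=1 .$$

Average the exponential over the prior of the input weights, for each of the $e^{o(M)}$ multisets of output weights in Appendix C.2. Except with probability $e^{-\kappa M}$, all these averages are at most $e^{2\kappa M}$. The Gibbs inequality and the rounding bound (12) yield

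$$B\ge\mathbb E_rW-3\kappa M\ge\frac{\sqrt\kappa}4\,\mathbb E_r\|\Pi g\|^2-C\kappa M. \tag{18}$$

The range of $X$ is contained in that of $P+\Pi$. So (17) and (18) give $\operatorname{Var}(P_Xg)\le C\sqrt\kappa M$. Active surplus units have $s_h\ge c$ by (4) and (6). Lemma 8 therefore gives $t_+\le C\sqrt\kappa$. Returning to (16), (17) and (18), we find

$$\mathrm{KL}_+\le C\kappa^{1/4}M,\qquad \|\widehat f-f^*-P\varepsilon\|\le C\kappa^{1/4}\sqrt M. \tag{19}$$

For small $\kappa$ this proves the error estimate in Theorem 4.

### E.3 The Surplus Is Zero

Suppose that a unit $h>H^*$ is active. Below, $\eta'$ denotes bounds that tend to zero with $\kappa$. By (19) and the bound on $t_+$, its residual satisfies $\|R_h-P^\perp\varepsilon\|\le\eta'\sqrt M$. Also,

$$\|X^\top P^\perp\varepsilon\|\le\|X\|\,\|\Pi\varepsilon\|\le(1+\eta')\sqrt{nM}.$$

Write $\psi_h=\phi_1Xm_h+e$. Since $\mathrm{KL}_h\le\eta'M$ and $\|P\varepsilon\|\le C\sqrt M$, Lemma 7(c) gives

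$$|\langle R_h,\psi_h\rangle|\le(\phi_1+\eta')\|m_h\|\sqrt{nM},\qquad \mathbb E_r\|\phi(Xa_h)\|^2\ge(\bar\phi^2-\eta')n .$$

Put $u=\sqrt{n(\beta_h^2+v_h)}>0$ and $z=\sqrt M\|m_h\|$. By (5) and (7), the deletion inequality (11) implies

$$2(\phi_1+\eta')\,uz\ge(\bar\phi^2-\eta')\,u^2+(1-\eta')\,z^2 .$$

By (1), this is impossible when $\kappa$ is small. So no surplus unit is active. The first $H^*$ units are active by (5), and hence $\widehat H=H^*$. The probability that $\mathcal X$ occurs and the conclusion fails is at most $Ce^{-\kappa M}$. This proves Theorem 4.

### E.4 Weak Teacher Units

The extra units in Corollary 5 add to $y$ a vector $e$, determined by $X$, with $\|e\|^2\le C\underline\tau M$. Given $X$, the likelihood ratio of the new law to the old has second moment $\exp\|e\|^2$. By the Cauchy–Schwarz inequality, the probability that $\mathcal X$ occurs and the conclusion fails becomes at most $C\exp(-\kappa M/2+C\underline\tau M)$. This tends to zero for small $\underline\tau$. ∎

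## Appendix F. Proof of Proposition 6

With probability tending to one, the best noise variance for the empty network is $\sigma^2=\|y\|^2/n>\sigma_0^2$. Let $G$ be the prior expectation of $\phi(Xa)\phi(Xa)^\top$. At this point, the right derivative of the log marginal likelihood in $c_1^2$ is

$$\frac{y^\top Gy-\sigma^2\operatorname{tr}G}{2\sigma^4}=\frac{U}{2\sigma^4},\qquad U=y^\top\Big(G-\frac{\operatorname{tr}G}nI\Big)y .$$

Since $\phi$ is odd and strictly increasing, $G_{12}$ has the sign of $x_1^\top x_2$ and is almost surely nonzero. Given $X$, the variable $U$ is thus a nonzero centered Gaussian quadratic form, and $\mathbb EU^4\le15(\mathbb EU^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,

$$\Pr(U>0)\ge\frac{(\mathbb E|U|)^2}{4\,\mathbb EU^2}\ge\frac{(\mathbb EU^2)^2}{4\,\mathbb EU^4}\ge\frac1{60}.$$

When $U>0$, activating a unit increases the marginal likelihood. ∎
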